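# Globally Optimal Learning from Multiple Noisy Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting a linear model jointly with the expertise of its annotators is a non-convex problem, usually approached by alternating updates that may stop at a local optimum. We ask how many local optima the squared-loss model has, and whether the best one can be found. When all $L$ annotators label all examples, we compute the global optimum to accuracy $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$. We also show that only $O(L\log L\,\log^2(1/\varepsilon))$ local optima can be separated by barriers of height $\varepsilon$. Both results hold for any number of features and any disagreement-based weighting of the examples. With missing labels, the problem is NP-hard and can have exponentially many optima. A parameter $\kappa$, which compares the designs seen by different annotators, governs the transition. At fixed accuracy the running time is $2^{O(\kappa\log^2(2\kappa))}$ times a polynomial, and under the exponential time hypothesis no algorithm runs in time $2^{o(\kappa)}$ times a polynomial in the input size and $1/\varepsilon$.

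## 1 Introduction

We consider the model of Raykar *et al.* [1] for learning a linear predictor from annotators of unknown expertise. It is usually fitted by alternating between the weight vector and the expertise scores. Vembu and Zilles [2] used the squared-loss version to study interactive learning, giving less weight to examples on which the annotators disagree. One of their motivations, taken from self-paced learning [3], is that favoring easy examples may help with the local minima of a latent variable model. They do not examine how severe the local minima of this model are.

In this work, we show that the answer depends on which examples each annotator sees. In the setting of [2], every annotator labels every example. There we find the global optimum in polynomial time, for any example weights, and bound the number of distinguishable local optima by a nearly linear function of the number of annotators. The underlying reason is that the negative part of the Hessian has bounded trace relative to its positive part, whatever the dimension. We then treat missing labels, a setting left open in [2]. The algorithm extends at a cost exponential in a parameter $\kappa$, and a hardness result shows that the exponent is optimal up to logarithmic factors.

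The closest earlier algorithm that we know is due to Li, Xu and Ye [4]. They study probabilistic truth discovery, which is the version without features and with a lower bound on the annotators' variances. They give a sampling-based $(1+\varepsilon)$-approximation that is polynomial for each fixed $\varepsilon$. Our method yields a fully polynomial scheme for that objective as well. Approximation schemes are also known for a different, entropy-based objective [5, 6]. In statistics, objectives of our form arise in the Behrens–Fisher problem, where multiple solutions of the likelihood equations are well documented [7]. Belloni and Didier [8] solve the two-sample problem globally, with an iteration bound polynomial in $1/\varepsilon$. We are not aware of an earlier algorithm that is polynomial simultaneously in the dimension, the number of annotators and $\log(1/\varepsilon)$, or of a nearly linear, dimension-free bound on the number of separated optima.

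Several of our tools are familiar. The choice of starting points uses nested nets [9] and is similar in purpose to the range cover of [6]. The search combines Maurey's sampling argument [10] with a control variate, as in variance-reduced gradient methods [11]. The last stage is a Lyapunov–Schmidt reduction. Searching only the directions of negative curvature is also the idea behind Vavasis's algorithm for indefinite quadratic programs [12].

### 1.1 Problem Definition and Notation

The examples are $x_1,\dots,x_m\in\mathbb R^n$, with fixed weights $g_i\in[0,1]$. In [2], $g_i$ is a decreasing function of the disagreement on $x_i$. Annotator $\ell\in\{1,\dots,L\}$ provides labels $y_i^{(\ell)}$ on a non-empty set $I_\ell$ of examples. The labels are *complete* if every $I_\ell$ contains all examples. Our upper bounds allow real-valued labels, and our lower bounds use labels in $\{\pm1\}$. For $\lambda\ge0$, let

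$$
Q_\ell(w)=\frac1{|I_\ell|}\sum_{i\in I_\ell}g_i\big(\langle w,x_i\rangle-y_i^{(\ell)}\big)^2+\lambda\|w\|^2,
\qquad c_\ell=\frac{|I_\ell|}{\sum_k|I_k|}.
$$

The goal is to minimize

$$
F(w)=\sum_{\ell=1}^L c_\ell\ln Q_\ell(w). \tag{1}
$$

We assume that every $Q_\ell$ is positive, since otherwise $F$ is unbounded below. Let $\Sigma_\ell=|I_\ell|^{-1}\sum_{i\in I_\ell}g_ix_ix_i^\top+\lambda I$, and discard any null space common to these matrices. For an integer $\kappa\ge1$, an instance is *$\kappa$-balanced* if it comes with a positive definite matrix $\Sigma$ such that

$$
\Sigma\preceq\Sigma_\ell\preceq\kappa\Sigma\qquad\text{for all }\ell .
$$

Complete labels give $\kappa=1$. If $\|x_i\|\le R$ and $\lambda>0$, any pattern of missing labels allows $\Sigma=\lambda I$ and $\kappa=\lceil1+R^2/\lambda\rceil$.

Two points $w,w'$ are *$\varepsilon$-separated* if every path between them contains a point where $F\ge\max\{F(w),F(w')\}+\varepsilon$. In algorithmic statements the input is rational and has bit length $B$. We write $c_{\min}=\min_\ell c_\ell$ and $\log=\log_2$. Constants in $O(\cdot)$ are absolute.

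## 2 Global Optimization with Multiple Noisy Labels

Consider the joint objective $\sum_\ell c_\ell\,(z_\ell Q_\ell(w)-\ln z_\ell)$ in the weight vector $w$ and the expertise scores $z_\ell>0$. Minimizing over the scores gives $z_\ell=1/Q_\ell(w)$ and the value $1+F(w)$. With complete labels, minimizing over $w$ is weighted ridge regression on the consensus labels $\sum_\ell z_\ell y_i^{(\ell)}/\sum_\ell z_\ell$.

For $\lambda=0$, these are exactly the updates of [2]. For $\lambda>0$, the update of $w$ is the same, but [2] omits the ridge term when updating the scores. We keep it, because without it the iteration can oscillate forever. An example is given in the Appendix.

A linear change of variables that turns $\Sigma$ into the identity gives

$$
Q_\ell(w)=(w-a_\ell)^\top A_\ell(w-a_\ell)+s_\ell^2,\qquad I\preceq A_\ell\preceq\kappa I,\quad s_\ell>0. \tag{2}
$$

The algorithm can reach this form in rational arithmetic. Diagonalize $\Sigma$ by symmetric Gaussian elimination, and use binary expansion to write each pivot $p/q=pq/q^2$ as a short sum of rational squares. This gives $\Sigma=U^\top U$ for a rectangular rational matrix $U$. With $U^+=\Sigma^{-1}U^\top$, the functions $Q_\ell(U^+u)+\|u-UU^+u\|^2$ have the form (2). The optimal value is unchanged, and mapping $u$ back to $U^+u$ does not increase the objective.

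From now on we assume (2) and write $v_\ell(w)=A_\ell(w-a_\ell)$. Then

$$
\|v_\ell(w)\|^2\le\kappa Q_\ell(w),\qquad
\Big(\sqrt{Q_\ell(w)}-\sqrt{Q_\ell(w')}\Big)^2\le (w-w')^\top A_\ell(w-w'), \tag{3}
$$

and a point $w^*$ is stationary exactly when

$$
\sum_\ell \frac{c_\ell\,v_\ell(w^*)}{Q_\ell(w^*)}=0. \tag{4}
$$

The algorithm has three stages.

**Listing cells.** For a point $a$ and a scale $\rho>0$, the *cell* $W(a,\rho)$ is the set of stationary points $w^*$ with $\|w^*-a\|\le5\rho$ and $Q_\ell(w^*)\ge4\rho^2$ for all $\ell$. We list a small number of pairs $(a,\rho)$ whose cells contain all stationary points.

**Searching a cell.** For each listed pair we repeat the following random walk, which has an accuracy parameter $\delta\in(0,1/2]$. Put

$$
\eta=\frac1{130\kappa},\qquad r_i=5\rho\Big(1-\frac\eta5\Big)^i,\qquad
Z_0=\sum_\ell\frac{c_\ell}{Q_\ell(a)+\rho^2},\qquad
\mu_\ell=\frac{c_\ell}{Z_0\,(Q_\ell(a)+\rho^2)}.
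$$

Choose $Z$ so that $Z/Z_0$ is a uniformly random power of two in $[1/(98\kappa),49\kappa]$. Start at $w=a$ and perform steps $i=0,\dots,T-1$, where $T=\lceil(5/\eta)\ln(5/\delta)\rceil$. In step $i$, stay in place with probability $1/2$. Otherwise draw, independently, a uniform power of two $t\in[r_i^2/2,\,4\kappa r_i^2]$, an annotator $\ell\sim\mu$ and a uniform $\sigma\in\{-1,0,1\}$, and move to

$$
w-\eta\left(\sum_k\frac{c_k\,v_k(w)}{Z\,(Q_k(w)+t)}+\frac{8\sigma\sqrt t\;v_\ell(w)}{\sqrt{Q_\ell(w)+t}}\right). \tag{5}
$$

A rounding error of norm at most $\eta r_i/20$ is allowed. The first term in (5) is a smoothed gradient. The second is a guess at how the expertise scores at the unknown target differ from the current ones.

**Solving locally.** Near each endpoint we eliminate all but $2\kappa$ variables, approximate the remaining function by a polynomial, and minimize that polynomial. We return the best point found.

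## 3 Running Time and Landscape Analysis

In this section, we analyze the algorithm and use it to count local optima. The last stage relies on the following result.

**Theorem 1** (Renegar [13]). *Whether $s$ polynomial inequalities in $K$ real variables, of degree at most $q\ge2$ and with $b$-bit integer coefficients, have a common solution can be decided in $b^{O(1)}(sq)^{O(K)}$ bit operations.*

Our main result is as follows.

**Theorem 2.** *Consider a $\kappa$-balanced instance, and let $0<\varepsilon\le1/4$.*

*(a) There is a randomized algorithm that, with probability at least $2/3$, returns $w$ with $F(w)\le\min F+\varepsilon$ in time*

$$
2^{O(\kappa\log^2(2\kappa))}\,\big(\log(1/\varepsilon)\big)^{O(\kappa)}\,B^{O(1)}.
$$

*For each fixed $\kappa$, there is also a deterministic algorithm that is polynomial in $B$ and $\log(1/\varepsilon)$.*

*(b) Every set of pairwise $\varepsilon$-separated local minima of $F$ has size at most*

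$$
2^{O(\kappa\log^2(2\kappa))}\;L\,\log(2/c_{\min})\,\big(\log(1/\varepsilon)\big)^{2\kappa}.
$$

The proof uses one lemma for each stage of the algorithm.

**Lemma 1.** *In polynomial time one can list $O(L\log(2\kappa/c_{\min}))$ pairs $(a,\rho)$ whose cells contain every stationary point.*

*Proof.* We define nested sets $\mathcal N_i\subseteq\{a_1,\dots,a_L\}$ for $i\in\mathbb Z$. For sufficiently negative $i$, let $\mathcal N_i$ contain all the distinct points. Let $\mathcal N_{i+1}$ be a maximal subset of $\mathcal N_i$ with pairwise distances at least $2^{i+1}$. Every $a_\ell$ is then at distance less than $2^{i+1}$ from $\mathcal N_i$.

Put $\Lambda=28\kappa^2/c_{\min}$. Call $a\in\mathcal N_i$ *crowded at level $i$* if another point of $\mathcal N_i$ is within $\Lambda2^i$ of it. We list $(a,2\kappa2^i)$ whenever $a$ is crowded at level $i$. For each $j$ we also list $(a_j,\rho_j)$, where $\rho_j$ is the power of two in $(s_j/4,s_j/2]$. Crowding requires $2^i$ to lie between $1/\Lambda$ times the smallest positive distance and the largest distance, so only polynomially many levels need to be examined.

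To count the pairs, let $h=\lceil\log\Lambda\rceil+2$. If a crowded point at level $i$ belongs to $\mathcal N_{i+h}$, its neighbor does not, and distinct such points have distinct neighbors. Level $i$ therefore has at most $2(|\mathcal N_i|-|\mathcal N_{i+h}|)$ crowded points. The sum over $i$ is at most $2hL$.

Now let $w^*$ be stationary. Choose $j$ minimizing $Q_j(w^*)$, and put $x=w^*-a_j$. If $\|x\|\le s_j$, then $w^*\in W(a_j,\rho_j)$. Otherwise, take the inner product of (4) with $x$, and consider its terms.

- The term with index $j$ exceeds $c_{\min}/2$, because $x^\top A_jx>s_j^2$.
- If $\|a_\ell-a_j\|\le\|x\|/\kappa$, the term is non-negative, because $\langle x,v_\ell(w^*)\rangle\ge\|x\|^2-\kappa\|x\|\,\|a_\ell-a_j\|$.
- If $\|a_\ell-a_j\|>3\kappa\|x\|/c_{\min}$, then $\sqrt{Q_\ell(w^*)}\ge2\kappa\|x\|/c_{\min}$. By (3), the term has absolute value at most $c_\ell c_{\min}/2$.

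Since the sum vanishes, some $\ell$ satisfies $\|x\|/\kappa<\|a_\ell-a_j\|\le3\kappa\|x\|/c_{\min}$.

Choose $i$ with $4\kappa2^i\le\|x\|<8\kappa2^i$, and let $a,a'\in\mathcal N_i$ be nearest to $a_j,a_\ell$. They are distinct, since $\|a_\ell-a_j\|>2^{i+2}$, and their distance is at most $(24\kappa^2/c_{\min}+4)2^i\le\Lambda2^i$. So $a$ is crowded. For $\rho=2\kappa2^i$ we have $\|w^*-a\|\le5\rho$ and $Q_j(w^*)\ge\|x\|^2\ge4\rho^2$. Hence $w^*\in W(a,\rho)$. ∎

The next lemma says that the walk approaches any given stationary point with a probability bounded below independently of $n$ and $L$.

**Lemma 2.** *For each $w^*\in W(a,\rho)$, the walk ends within $\delta\rho$ of $w^*$ with probability at least $(2\kappa)^{-O(\kappa\log(1/\delta))}$.*

*Proof.* Write $Q_\ell^*=Q_\ell(w^*)$ and $Z^*=\sum_\ell c_\ell/Q_\ell^*$. By (3), the square roots of $Q_\ell^*$ and $Q_\ell(a)+\rho^2$ differ by at most $6\sqrt\kappa\rho$, and both are at least $\rho$. The two quantities are therefore within a factor $49\kappa$ of each other, and so are $Z^*$ and $Z_0$. One of the $O(\log(2\kappa))$ choices of $Z$ satisfies $Z\le Z^*<2Z$. Condition on that choice, and define

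$$
p_\ell=\frac{c_\ell}{ZQ_\ell^*},\qquad H=\sum_\ell p_\ell A_\ell .
$$

Then $1\le\sum_\ell p_\ell<2$, $\;I\preceq H\preceq2\kappa I$, and $p_\ell\le5000\kappa^2\mu_\ell$.

Suppose that the error $e=w-w^*$ satisfies $\|e\|\le r_i$ before step $i$. We show that its norm is at most $r_{i+1}$ afterwards with probability at least $(2\kappa)^{-O(1)}$. If $\|e\|\le r_{i+1}$ already, it suffices to stay in place. Otherwise $\Phi=e^\top He$ lies in $[r_i^2/2,\,2\kappa r_i^2]$, and one of the $O(\log(2\kappa))$ choices of $t$ satisfies $\Phi\le t<2\Phi$. Condition on moving with this $t$.

Put

$$
R_\ell=\sqrt{Q_\ell(w)+t},\qquad \Delta_\ell=R_\ell-\sqrt{Q_\ell^*},\qquad
b_\ell=\Big(p_\ell-\frac{c_\ell}{ZR_\ell^2}\Big)R_\ell=p_\ell\Big(2\Delta_\ell-\frac{\Delta_\ell^2}{R_\ell}\Big).
$$

The triangle inequality in the plane and (3) give $\Delta_\ell^2\le e^\top A_\ell e+t$. Since $R_\ell\ge\sqrt t$ and $2|\Delta_\ell|\sqrt t\le t+\Delta_\ell^2$,

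$$
|b_\ell|\le\frac{p_\ell\,(3t+2e^\top A_\ell e)}{\sqrt t}.
$$

Using $\Phi\le t$ and $e^\top A_\ell e\le\kappa\Phi$, we obtain

$$
\sum_\ell\frac{|b_\ell|}{8\sqrt t}\le1,\qquad \frac{|b_\ell|}{8\sqrt t}\le\kappa p_\ell\le5000\kappa^3\mu_\ell. \tag{6}
$$

Consider an *ideal* law for $(\ell,\sigma)$. It gives probability $|b_\ell|/(8\sqrt t)$ to $(\ell,\operatorname{sgn}b_\ell)$, and with the remaining probability it takes $\sigma=0$ and $\ell\sim\mu$. By (6), this is a probability law, and it is pointwise at most $15000\kappa^3$ times the law used by the walk.

Let $V$ be the vector in parentheses in (5). Under the ideal law, the definition of $b_\ell$ and equation (4) give

$$
\mathbb E V=\sum_\ell p_\ell v_\ell(w)=He .
$$

By (3), the random term of $V$ has squared norm at most $64\kappa t\le128\kappa\Phi$. Also $\|He\|^2\le2\kappa\Phi$. Thus $\mathbb E\|V\|^2\le130\kappa\Phi$, and

$$
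\mathbb E\|e-\eta V\|^2\le\|e\|^2-2\eta\Phi+130\kappa\eta^2\Phi=\|e\|^2-\eta\Phi\le(1-\eta)r_i^2 .
$$

By Markov's inequality, $\|e-\eta V\|^2\le(1-\eta/2)r_i^2$ with ideal probability at least $\eta/2$. The actual probability is therefore at least $\eta/(30000\kappa^3)$. In this event, the error after rounding is at most $(1-\eta/4+\eta/20)r_i=r_{i+1}$.

The initial error is at most $r_0$, and $r_T\le\delta\rho$. Multiplying the conditional probabilities over the $T=O(\kappa\log(1/\delta))$ steps proves the lemma. ∎

**Lemma 3.** *Let $\delta=10^{-5}\kappa^{-6}$ and $K=\min\{n,2\kappa\}$. Suppose that $w_0$ is within $\delta\rho$ of a point of $W(a,\rho)$. Then there is a continuous map $\Gamma:[-1,1]^K\to\mathbb R^n$ whose image contains every stationary point within $\delta\rho$ of $w_0$. For every $q$, the function $F\circ\Gamma$ is uniformly within $4^{-q}$ of a polynomial of degree at most $q$.*

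*Proof.* Translate and rescale so that $w_0=0$ and $\rho=1$. By (3), $Q_\ell(0)\ge1$ for all $\ell$. In this proof, put $Z=\sum_\ell c_\ell/Q_\ell(0)$, $\;p_\ell=c_\ell/(ZQ_\ell(0))$ and $G=F/(2Z)$. With $D_\ell(\xi)=Q_\ell(\xi)/Q_\ell(0)$ and $h_\ell(\xi)=v_\ell(\xi)/\sqrt{Q_\ell(0)}$,

$$
\nabla^2G(\xi)=\sum_\ell p_\ell\left(\frac{A_\ell}{D_\ell(\xi)}-\frac{2h_\ell(\xi)h_\ell(\xi)^\top}{D_\ell(\xi)^2}\right). \tag{7}
$$

Thus $J=\nabla^2G(0)$ is a matrix between $I$ and $\kappa I$ minus a positive semidefinite matrix of trace at most $2\kappa$. It follows that $-2\kappa I\preceq J\preceq\kappa I$, and that all but the $K$ smallest eigenvalues of $J$ are at least

$$
1-\frac{2\kappa}{2\kappa+1}\ge\frac1{3\kappa}. \tag{8}
$$

Fix any $K$-dimensional subspace $E$ such that $\beta^\top J\beta\ge\|\beta\|^2/(4\kappa)$ for all $\beta\in E^\perp$. Let $\Pi$ be the orthogonal projection onto $E^\perp$.

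We now allow complex $\xi$ of Hermitian norm at most $1/(128\kappa^3)$, extending $Q_\ell$ and $v_\ell$ as polynomials. Put $\theta=\sqrt\kappa\|\xi\|\le1/128$. Since $\|h_\ell(0)\|\le\sqrt\kappa$ and $\|h_\ell(\xi)-h_\ell(0)\|\le\sqrt\kappa\theta$, we have

$$
|D_\ell(\xi)-1|\le2\theta+\theta^2,\qquad
\|h_\ell(\xi)h_\ell(\xi)^\top-h_\ell(0)h_\ell(0)^\top\|\le\kappa(2\theta+\theta^2).
$$

In particular, $F-F(0)=\sum_\ell c_\ell\ln D_\ell$ is holomorphic on this ball and has modulus at most one. Also $|D_\ell^{-1}-1|\le2.1\theta$ and $|D_\ell^{-2}-1|\le4.3\theta$. Substituting in (7) gives

$$
\|\nabla^2G(\xi)-J\|\le16\kappa\theta\le\frac1{8\kappa}. \tag{9}
$$

Let $r=8\kappa\delta$ and $r'=48\kappa^2r$, so that $r+r'<1/(128\kappa^3)$. For $\alpha$ and $\beta$ in the complexifications of $E$ and $E^\perp$, with $\|\alpha\|<r$ and $\|\beta\|\le r'$, define

$$
M_\alpha(\beta)=\beta-\kappa^{-1}\Pi\nabla G(\alpha+\beta).
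$$

On $E^\perp$, the eigenvalues of $I-\kappa^{-1}\Pi J\Pi$ lie in $[0,1-1/(4\kappa^2)]$. By (9), $M_\alpha$ has Lipschitz constant at most $1-1/(8\kappa^2)$. There is a stationary point of norm at most $\delta$, and $\|\nabla^2G\|\le3\kappa$, so

$$
\|M_\alpha(0)\|\le3(r+\delta)\le\frac{r'}{8\kappa^2}.
$$

Hence $M_\alpha$ maps the ball $\|\beta\|\le r'$ into itself and has a unique fixed point $\beta(\alpha)$ there. The iterates from $0$ converge uniformly in $\alpha$. Therefore $\beta(\alpha)$ is holomorphic, and it is real for real $\alpha$.

Identify $E$ with $\mathbb R^K$ through an orthonormal basis, and set $\Gamma(u)=\delta u+\beta(\delta u)$. If $\alpha+\beta$ is stationary and has norm at most $\delta$, then $M_\alpha(\beta)=\beta$, so this point equals $\Gamma(\alpha/\delta)$.

Finally, $4\delta\sqrt K<r$. For $u\in[-1,1]^K$, the function $\zeta\mapsto F(\Gamma(\zeta u))-F(0)$ is thus holomorphic and bounded by one on $|\zeta|\le4$. By Cauchy's estimate, for $j\ge1$ the homogeneous Taylor term of $F\circ\Gamma$ of degree $j$ has absolute value at most $4^{-j}$ at $u$. Truncating at degree $q$ proves the claim. ∎

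*Proof of Theorem 2.* Fix $\delta$ and $K$ as in Lemma 3. The probability in Lemma 2, with accuracy $\delta$ or $\delta/2$, is at least some $\pi_\kappa=2^{-O(\kappa\log^2(2\kappa))}$.

*(a)* The function $F$ is coercive, so it has a global minimizer $w^*$. This point lies in a cell listed by Lemma 1. Run the walk $\lceil2/\pi_\kappa\rceil$ times for each cell. With probability at least $2/3$, some endpoint $w_0$ for that cell is within $\delta\rho$ of $w^*$. Realizing each random choice with coin flips, up to a factor of two in its probabilities, changes only the constant in $\pi_\kappa$.

We describe the local stage at such an endpoint. At any other endpoint, the same computation is attempted, and it is abandoned if it fails or exceeds the time bound.

The matrix $J$ is rational. Diagonalize it numerically with backward error at most $1/(24\kappa)$, and let $E$ be spanned by the eigenvectors for the $K$ smallest computed eigenvalues. By (8), this $E$ has the property required in Lemma 3. Iterating $M_\alpha$ reduces the error by a constant factor every $8\kappa^2$ iterations and amplifies rounding errors by at most $8\kappa^2$. We can therefore evaluate $\Gamma$ and $\varphi=F\circ\Gamma$ to $b$ bits in time polynomial in $B$, $\kappa$ and $b$.

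Interpolate $\varphi$ on the tensor grid with $q+1$ Chebyshev nodes per coordinate. The one-dimensional Lebesgue constant is at most $1+(2/\pi)\ln(q+1)\le q+1$ [14]. By Lemma 3, the interpolation error is at most $(1+(q+1)^K)4^{-q}$. Taking $q=O(\kappa\log(2\kappa)+\log(1/\varepsilon))$ and rounding the coefficients, we obtain a rational polynomial $P$ of degree at most $Kq$ with $|P-\varphi|\le\varepsilon/8$ on the cube.

Using Theorem 1, bisect first on the value of $P$ and then on the coordinates. This finds $u$ in the cube with $P(u)\le\min P+\varepsilon/8$. The local stage takes time $(Kq)^{O(K)}(\kappa B)^{O(1)}$. Since $w^*$ is in the image of $\Gamma$, we have $F(\Gamma(u))\le F(w^*)+3\varepsilon/8$, and a rational approximation of $\Gamma(u)$ is $\varepsilon/2$-optimal. Evaluate $F$ to within $\varepsilon/4$ at all candidates and return the best. This gives the stated accuracy and running time.

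For the deterministic algorithm, enumerate all $(2\kappa L)^{O(T)}$ sequences of choices in the walk. Here $T$ depends only on $\kappa$.

*(b)* In each listed cell, take a maximal set of points with pairwise distances greater than $\delta\rho$. The balls of radius $\delta\rho/2$ around them are disjoint, and the walk with accuracy $\delta/2$ ends in each with probability at least $\pi_\kappa$. So there are at most $1/\pi_\kappa$ such points, and the balls of radius $\delta\rho$ around them cover the cell. It remains to count pairwise $\varepsilon$-separated local minima in one of these balls.

By Lemma 3, such minima have the form $\Gamma(u_i)$. Let $\varphi=F\circ\Gamma$ and $q=\lceil\log(1/\varepsilon)\rceil$, so that $4^{-q}\le\varepsilon/4$. There is a polynomial $P$ of degree at most $q$ with $|P-\varphi|\le\varepsilon/3$ whose restriction to each face of the cube has only non-degenerate critical points. This follows from Lemma 3 and Sard's theorem, by adding a small generic linear function. By Bézout's theorem, the number of local minimizers of $P$ on the cube is at most

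$$
\sum_{j=0}^K\binom Kj2^{K-j}(q-1)^j=(q+1)^K\le\big(2\log(1/\varepsilon)\big)^{2\kappa}. \tag{10}
$$

Let $C_i$ be the component containing $u_i$ of $\{u\in[-1,1]^K:P(u)\le P(u_i)\}$. This sublevel set is compact and semialgebraic, so it has finitely many components, each compact and path-connected. A minimizer of $P$ on $C_i$ is therefore a local minimizer on the cube.

If $C_i$ and $C_j$ met for $i\ne j$, there would be a path from $u_i$ to $u_j$ on which $\varphi\le\max\{\varphi(u_i),\varphi(u_j)\}+2\varepsilon/3$. Its image under $\Gamma$ would contradict $\varepsilon$-separation. The sets $C_i$ are thus disjoint, and (10) bounds their number. Multiplying by $1/\pi_\kappa$ and by the number of cells completes the proof. ∎

Note that complete labels give $\kappa=1$ and $c_{\min}=1/L$. In the setting of [2], the global optimum is therefore computable in time polynomial in $B$ and $\log(1/\varepsilon)$, and the number of pairwise $\varepsilon$-separated local minima is

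$$
O\big(L\log(2L)\,\log^2(1/\varepsilon)\big).
$$

The factor $L$ is necessary. Take the standard basis vectors as examples, unit weights, and $L$ distinct label vectors $y^{(\ell)}\in\{\pm1\}^m$. Then $F\ge-\ln m$ on the unit sphere around each $y^{(\ell)}$, whereas $F(y^{(\ell)})\to-\infty$ as $\lambda\to0$. For small $\lambda$, there are $L$ pairwise $1$-separated local minima.

The proof applies to any function given by (1) and (2) with positive weights $c_\ell$ summing to one. It thus gives a polynomial-time algorithm, in any dimension, for maximizing the likelihood of a Cauchy or Student location model with known scatter and degrees of freedom. It also covers the Behrens–Fisher likelihood with any number of samples, when the sample covariances are within a constant factor of each other.

We finally consider the variant in which the scores are restricted to $z_\ell\le1$. After rescaling, this is the variance floor of [4]. The logarithm in (1) is replaced by the concave function $\psi$ with $\psi(Q)=Q$ for $Q\le1$ and $\psi(Q)=1+\ln Q$ for $Q>1$. Here $s_\ell=0$ is allowed.

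**Theorem 3.** *With complete labels, a $(1+\varepsilon)$-approximate minimizer of $\widetilde F=\frac1L\sum_\ell\psi(Q_\ell)$ can be found with probability at least $2/3$ in time $(B/\varepsilon)^{O(1)}$.*

*Proof.* Put $\widetilde Q_\ell=\max\{Q_\ell,1\}$, so that $\psi'(Q_\ell)=1/\widetilde Q_\ell$. Both (3) and the stationarity condition (4) hold with $\widetilde Q_\ell$ in place of $Q_\ell$. These are the only properties of $Q_\ell$ used in Lemma 2, so that lemma holds for the cells and the walk defined with $\widetilde Q_\ell$.

Since $A_\ell=I$, a minimizer $w^*$ is a convex combination of the $a_\ell$. Choose $j$ minimizing $\widetilde Q_j(w^*)$, and let $r=\widetilde Q_j(w^*)^{1/2}$. Then $1\le r\le\max_{k,\ell}\widetilde Q_\ell(a_k)^{1/2}$, and $w^*\in W(a_j,\rho)$ for the power of two $\rho\in(r/4,r/2]$. Polynomially many cells therefore suffice.

With $\kappa=1$, the walk ends at a point $w$ within $\delta\rho$ of $w^*$ with probability at least $\delta^{O(1)}$. Concavity and (4) then give

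$$
\widetilde F(w)-\widetilde F(w^*)\le\frac1L\sum_\ell\frac{Q_\ell(w)-Q_\ell(w^*)}{\widetilde Q_\ell(w^*)}=\frac1L\sum_\ell\frac{\|w-w^*\|^2}{\widetilde Q_\ell(w^*)}\le\frac{\delta^2}4 .
$$

If all $Q_\ell(w^*)\le1$, then $w^*$ is the mean of the $a_\ell$, which we include as a candidate. Otherwise $\widetilde F(w^*)\ge1/L$, and it suffices to take $\delta^2\le\varepsilon/L$ and repeat the walk $\delta^{-O(1)}$ times per cell. ∎

## 4 Hardness Analysis

We now show that missing labels make the problem hard. We use the randomized exponential time hypothesis (ETH). By the sparsification lemma [15] and the standard linear-size reductions from 3-SAT, it implies that no randomized algorithm solves Max-Cut in time $2^{o(N)}$, where $N$ counts the vertices and edges of a multigraph.

**Theorem 4.** *The following hold with missing labels, even for labels in $\{\pm1\}$, unit weights, $\|x_i\|\le1$ and $\lambda>0$.*

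*(a) Minimizing $F$ to an accuracy $\varepsilon$ that is inverse polynomial in $L$ is NP-hard. Under randomized ETH, no algorithm achieves accuracy $\varepsilon$ on all $\kappa$-balanced instances in time $2^{o(\kappa)}(B/\varepsilon)^{O(1)}$.*

*(b) For every sufficiently large $n$, some instance with $L=2n$ and $\kappa=400n+1$ has $2^n$ pairwise $(n^{-8}/2)$-separated local minima.*

On the instances below, Theorem 2 gives a running time and a count of $2^{O(\kappa\log^2\kappa)}$. Its exponent is thus within a factor $O(\log^2\kappa)$ of optimal.

### 4.1 Instances from Graphs

Take a multigraph on $n$ vertices with edge set $\mathcal E$. Assume that $N=n+|\mathcal E|$ is large, and put $\gamma=N^{-5}$ and $\lambda=1/(600N)$. Associate the basis vector $\mathbf e_i$ with vertex $i$, and the vector $\gamma(\mathbf e_i-\mathbf e_j)$ with edge $ij$.

For each of these $N$ vectors $x$ and each $y\in\{\pm1\}$, create an annotator with three examples of her own, labeled $(x,y)$, $(x,y)$ and $(0,+1)$. Every example has a single label, so weights based on disagreement are constant. This annotator has

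$$
Q_\ell(w)=\tfrac23\big((\langle w,x\rangle-y)^2+\tau\big),\qquad \tau=\frac12+\frac{\|w\|^2}{400N}.
$$

We have $L=2N$ and $c_\ell=1/L$, and $\Sigma=\lambda I$ gives $\kappa=400N+1$.

Define $f(u,\tau)=\ln((u+\tau-1)^2+4\tau)$, so that $f(t^2,\tau)=\ln((t-1)^2+\tau)+\ln((t+1)^2+\tau)$. Up to an additive constant, $LF$ equals

$$
\Psi(w)=\sum_if(w_i^2,\tau)+\sum_{ij\in\mathcal E}f\big(\gamma^2(w_i-w_j)^2,\tau\big).
$$

Setting $\gamma=0$ gives a function of the non-negative variables $u_i=w_i^2$:

$$
\Psi_0(u)=\sum_if(u_i,\tau)+|\mathcal E|\,f(0,\tau),\qquad\tau=\frac12+\frac{\sum_iu_i}{400N}.
$$

With $v=u+\tau-1$, the derivatives of $f$ satisfy

$$
f_u=\frac{2v}{v^2+4\tau},\qquad f_{uu}=\frac{2(4\tau-v^2)}{(v^2+4\tau)^2},\qquad |f_u|,|f_{uu}|\le1,\qquad0<f_\tau\le4 .
$$

Also $f\ge2\ln\tau$, and $\Psi(0)=\Psi_0(0)=2N\ln(3/2)$. Wherever either function is within $1$ of its minimum, we therefore have

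$$
\tau\le3,\qquad\sum_iu_i\le1000N. \tag{11}
$$

### 4.2 Recovering a Maximum Cut

**Lemma 4.** *If $\Psi_0(u)\le\min\Psi_0+N^{-7}$, then $u_i\in[0.1,1]$ and $|u_i-u_j|=O(N^{-3})$ for all $i,j$.*

*Proof.* The derivative $\partial\Psi_0/\partial u_i$ lies between $f_u(u_i,\tau)$ and $f_u(u_i,\tau)+0.01$.

Suppose that $u_i>1$, and decrease it by $1/4$. Along the way, (11) gives $1/4\le v\le1002N$ and $\tau\le3$, so $f_u=\Omega(1/N)$. Thus $\Psi_0$ drops by $\Omega(1/N)$, a contradiction. Hence $u\in[0,1]^n$. On this cube, $\tau\le0.5025$, $\;|v|\le0.5025$ and $v^2+4\tau\le2.27$.

These bounds give $f_u(u_i,\tau)\le-0.26$ whenever $u_i\le0.2$. If $u_i<0.1$, increasing it by $0.1$ would lower $\Psi_0$ by at least $0.025$, again a contradiction.

They also give $f_{uu}\ge0.6$. Replacing $u_i$ and $u_j$ by their mean leaves $\tau$ unchanged and lowers $\Psi_0$ by at least $0.15(u_i-u_j)^2$. This quantity is therefore at most $N^{-7}$. ∎

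*Proof of Theorem 4.* *(a)* Let $\varepsilon=\gamma^3/L$, and suppose that $F(w)\le\min F+\varepsilon$. Then $\Psi(w)\le\min\Psi+\gamma^3$. On the region (11), which contains $w$ and the minimizers of both functions,

$$
|\Psi-\Psi_0|\le2000N^2\gamma^2=O(N^{-8}).
$$

So $u=(w_i^2)_i$ satisfies the hypothesis of Lemma 4.

Let $w'$ be any vector obtained from $w$ by changing signs, and let $\operatorname{cut}(w')$ be the number of edges whose endpoints have opposite signs. By Lemma 4, $(w_i'-w_j')^2$ equals $4u_1+O(N^{-3})$ on cut edges and $O(N^{-3})$ on the others. The values $u$ and $\tau$ do not depend on the signs. Taylor's formula gives

$$
\Psi(w')=\Psi_0(u)+4u_1f_u(0,\tau)\,\gamma^2\operatorname{cut}(w')+O(\gamma^2N^{-2}),
$$

and $4u_1f_u(0,\tau)\le-0.1$. If the signs of $w$ did not define a maximum cut, changing them would lower $\Psi$ by at least $0.1\gamma^2-O(\gamma^2N^{-2})>\gamma^3$. They therefore define a maximum cut. Since $\kappa=O(N)$, and $B$ and $1/\varepsilon$ are polynomial in $N$, both claims follow.

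*(b)* Take no edges, so that $N=n$ and $\Psi(w)=\Psi_0(u)$. By Lemma 4, a global minimizer has no zero coordinate, so its sign changes give $2^n$ global minimizers. Every path between two of them passes through a point with a zero coordinate. By Lemma 4 again, $F$ exceeds its minimum there by more than $n^{-7}/L=n^{-8}/2$. ∎

## 5 Concluding Remarks

For the squared-loss model with complete labels, local minima do not prevent global optimization in polynomial time, with or without reweighting by disagreement. Computational hardness requires annotators who see very different designs. Our result classifies the complexity of the problem. The absolute constants in the search stage are far too large for practical use, and we have not tested the algorithm empirically.

Our count concerns minima separated by a positive barrier. We do not know whether, for complete labels, the total number of local minima is $O(L)$, or even polynomial in $L$. The analysis also depends on the squared loss, and we do not know whether it has a counterpart for the logistic model of [1].

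## Appendix: Oscillation of the Regularized Updates

Equation (1) of [2] alternates ridge regression on the consensus labels with setting each score to the reciprocal of the annotator's unregularized mean squared error. We show that the convergence stated there can fail for $\lambda>0$, even from the majority-vote initialization.

Take $n=2$, $L=201$ and $\lambda=1/m$. The first $m-1$ examples equal $(1,0)$, and everyone labels them $+1$. The last example is $(-3,1)$. One annotator labels it $-1$, and the other 200 label it $+1$.

Let $\pi\in[0,1]$ be the dissenting annotator's share of the total score. The consensus label of the last example is $t=1-2\pi$, and ridge regression gives

$$
w_1=1-\frac{11+3t}{2m+9},\qquad w_2=\frac{3w_1+t}2 .
$$

The prediction on the last example is $-1-\pi+O(1/m)$. The total squared error is $(2+\pi)^2+O(1/m)$ for each member of the majority and $\pi^2+O(1/m)$ for the dissenter. Both are positive, since $w_1\ne1$. Uniformly in $\pi$, the next share is therefore $h(\pi)+O(1/m)$, where

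$$
h(\pi)=\frac{(2+\pi)^2}{(2+\pi)^2+200\pi^2}.
$$

The function $h$ is decreasing on $[0,1]$, with $h(0.08)>0.77$ and $h(0.75)<0.07$. For large $m$, one round of updates maps $[0,0.08]$ into $[0.75,1]$ and $[0.75,1]$ into $[0,0.08]$. Majority vote corresponds to $\pi=0$, so the share alternates between the two intervals forever. Since $w_2=2-\pi+O(1/m)$, the weight vector does not converge.
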